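# A Double Inertial Mann-Type Method That Converges Strongly Without an Anchor for Convex Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that two inertial terms can by themselves turn weak convergence into strong convergence. We consider the proximal-gradient mapping, with a constant step, of a convex composite function that attains its minimum on a Hilbert space. For explicit inertial parameters that do not depend on the problem, the double inertial iteration converges in norm and the values converge at the rate $o(1/n^2)$. No anchor, regularization or additional projection is used. The same iteration converges linearly when the function grows quadratically around a unique minimizer and the step is strictly below its usual bound. The result covers the proximal point method, alternating projections, and common solutions of fixed point and variational inequality problems with potential operators. We also prove two limitations. Prescribed nonnegative inertial parameters cannot guarantee strong convergence for convex problems. A single inertial term with prescribed nonzero coefficients cannot guarantee it for demigeneralized mappings.

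**Keywords.** Double inertial method, Strong convergence, Proximal-gradient method, Demigeneralized mapping, Variational inequality, Halpern iteration.

**2020 Mathematics Subject Classification:** 47H09, 47J26, 65K15, 90C25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be continuous and monotone. The variational inequality problem asks for $x^\star\in C$ with
$$\langle Ax^\star,y-x^\star\rangle\ge 0,\qquad\forall\,y\in C.\tag{1.1}$$
Its solution set is denoted by $VI(C,A)$. The *common solution problem* requires in addition that $x^\star$ belong to the fixed point set $F(T)$ of a given mapping $T$.

The basic methods for such problems converge weakly, and in general only weakly. This was shown for Mann's iteration [19] by Genel–Lindenstrauss [13], for the proximal point method in convex minimization by Güler [14], and for alternating projections by Hundal [16]; see also [7]. Bauschke–Tung [8] recently showed that Cesàro means of firmly nonexpansive iterates can also fail to converge strongly.

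The usual remedy is to keep a reference point $u$, called the *anchor*, throughout the computation. Halpern's iteration [15] is
$$y_{k+1}=\gamma_ku+(1-\gamma_k)Ty_k,\qquad \gamma_k\in(0,1),\quad\gamma_k\to0,\quad\sum\gamma_k=\infty.\tag{1.2}$$
Hybrid projection methods [5] and Tikhonov regularization [3] also use a reference point. Anchoring as in (1.2) has a cost. If $T$ is nonexpansive and $y_k\to p\in F(T)$ with $p\ne u$, then
$$\gamma_k\|u-Ty_k\|\le\|y_{k+1}-p\|+\|y_k-p\|.$$
The errors are therefore not summable, and linear convergence is impossible even for a contraction.

Inertial terms were introduced for a different purpose, namely speed [21, 20, 1]. Accelerated proximal-gradient methods have the rate $O(1/n^2)$ [9]. With suitable parameters they converge weakly [10] and have the rate $o(1/n^2)$ [4]. Strong convergence of the corresponding dynamics is known under additional hypotheses, such as evenness of the objective or a solution set with nonempty interior [2]. For weak convergence with several inertial terms, see [11, 17].

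Recently, Ezugorie [12] proposed a double inertial Mann-type method for the common solution problem with a Bregman demigeneralized mapping. That paper describes a progression from Mann's method, which converges weakly, through single inertial methods, to a double inertial method that converges strongly. Its algorithm, however, also contains a Halpern term, and the inertial terms are treated as perturbations of order $o(\gamma_n)$. This leaves open whether double inertia can itself produce strong convergence. We therefore delete the anchor and study
$$\begin{cases}w_n=x_n+\alpha_{n,1}(x_n-x_{n-1})+\alpha_{n,2}(x_{n-1}-x_{n-2}),\\ x_{n+1}=(1-\rho_n)w_n+\rho_nTw_n.\end{cases}\tag{1.3}$$

Our main result (Theorem 3.3) gives a positive answer for convex minimization in Hilbert spaces. Let $T$ be the proximal-gradient mapping of a convex problem that has a solution. Take $\rho_n=1$ and
$$\alpha_{n,1}=\sigma_n-3\sigma_n^2+3\sigma_n^3,\qquad\alpha_{n,2}=1+\sigma_n-4\sigma_n^2,\qquad\sigma_n=\frac{(-1)^n}{\sqrt n}.$$
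Then $\{x_n\}$ converges strongly to a minimizer, and the values converge at the rate $o(1/n^2)$. To our knowledge, no prescribed extrapolation from a fixed number of past iterates was previously known to make the constant-step proximal point method or alternating projections converge strongly without further assumptions.

Two negative results explain the form of the method. Proposition 3.5 shows that some inertial parameters must be negative, however many terms are used. Theorem 3.6 shows that no scheme (1.3) with $\alpha_{n,2}=0$, prescribed $\alpha_{n,1}\ne0$ and prescribed $\rho_n\in[0,1]$ converges strongly to a fixed point for all demiclosed demigeneralized mappings.

Section 2 collects the tools we need. Section 3 contains the algorithm, the convergence proof and the negative results. Section 4 compares the schemes and states the limits of our results.

## 2. Preliminaries

Throughout, $P_C$ is the metric projection onto $C$, $\iota_C$ is the indicator function of $C$, and $\{e_k\}$ is the standard basis of $\ell_2$. For a proper, convex and lower semicontinuous function $\psi:H\to(-\infty,+\infty]$, the point $\operatorname{prox}_\psi(x)$ is the minimizer of $\psi+\frac12\|\cdot-x\|^2$. The minimum value is the Moreau envelope $\tilde\psi(x)$. The envelope is convex, has the same minimizers and infimum as $\psi$, and has the $1$-Lipschitz gradient $I-\operatorname{prox}_\psi$; see [6].

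**Definition 2.1.** (See [12], with $f=\frac12\|\cdot\|^2$.) Let $\eta\le0$. A mapping $T:H\to H$ with $F(T)\neq\emptyset$ is *$(\eta,0)$-demigeneralized* if
$$\langle x-q,x-Tx\rangle\ge\tfrac{1-\eta}{2}\|x-Tx\|^2,\qquad\forall\,x\in H,\ q\in F(T).$$
For $\eta=-1$ this reads $\langle Tx-q,x-Tx\rangle\ge0$. We call $T$ *demiclosed* if $z_i\rightharpoonup z$ and $z_i-Tz_i\to0$ imply $z\in F(T)$.

**Lemma 2.2.** *(Compare [9, 10].) Let $\varphi:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and let $\psi$ be as above. Put $G=\varphi+\psi$ and $S=\operatorname{prox}_{r\psi}\circ(I-r\nabla\varphi)$, where $r>0$. Then, for all $w,z\in H$,*
$$r\big(G(Sw)-G(z)\big)\le\tfrac12\|w-z\|^2-\tfrac12\|Sw-z\|^2-\tfrac{1-rL}{2}\|w-Sw\|^2.$$

*Proof.* Put $x=Sw$. Then $r(\psi(x)-\psi(z))\le\langle w-x-r\nabla\varphi(w),x-z\rangle$ and $\varphi(x)-\varphi(z)\le\langle\nabla\varphi(w),x-z\rangle+\frac L2\|w-x\|^2$. Add $r$ times the second inequality to the first. □

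**Lemma 2.3.** *(See [24].) Let real sequences satisfy $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nt_n+\varepsilon_n$, where $\gamma_n\in(0,1]$, $\sum\gamma_n=\infty$ and $\sum|\varepsilon_n|<\infty$. Then $\limsup s_n\le\limsup t_n$.*

This follows from the usual statement for nonnegative sequences, applied to $\max\{s_n-t,0\}$ with $t>\limsup t_n$.

**Lemma 2.4.** *(A special case of [22].) If $T:H\to H$ is $(-1,0)$-demigeneralized and demiclosed, then the sequence (1.2) converges strongly to $P_{F(T)}u$.*

## 3. Main Results

We first list the hypotheses of the convergence theorem.

**Assumption 3.1.** Let $H$ be a real Hilbert space.

(C1) $\varphi:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $\psi:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous.

(C2) $S=\operatorname{prox}_{r\psi}\circ(I-r\nabla\varphi)$, where $r>0$ and $rL\le1$.

(C3) With $\sigma_n=(-1)^n/\sqrt n$,
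$$\alpha_{n,1}=\sigma_n-3\sigma_n^2+3\sigma_n^3+O(n^{-2}),\qquad\alpha_{n,2}=1+\sigma_n-4\sigma_n^2+O(n^{-2}).$$

(C4) The set $\Gamma$ of minimizers of $G:=\varphi+\psi$ is nonempty.

**Algorithm 1.**

**Initialization:** Choose any $x_{-1},x_0,x_1\in H$.

**Iterative Steps:** For $n\ge1$:

**Step 1.** Set $w_n=x_n+\alpha_{n,1}(x_n-x_{n-1})+\alpha_{n,2}(x_{n-1}-x_{n-2})$.

**Step 2.** Compute $x_{n+1}=Sw_n$.

**Remark 3.2.**

(a) After the first three steps, the algorithm retains only the last three outputs of $S$. Condition (C3) allows finitely many parameters to be changed arbitrarily.

(b) The mechanism is an oscillation between even and odd iterates. Its amplitude tends to zero, but after magnification it points to
$$U_n=x_n+(-1)^n\sqrt n\,(x_n-x_{n-1}),$$
and this point acts as an anchor.

(c) Every application of $S$ can move $U_n$. Thus we cannot assume, as is done for the anchors in [12], that $\{U_n\}$ converges strongly. The key estimate (3.11) bounds the motion of $U_n$ from one side when it is tested against later iterates, and this is enough.

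(d) The energy $\Phi_n$ below is modelled on those for accelerated methods [9, 10], and the final use of Lemma 2.3 is standard for Halpern iterations [24].

**Theorem 3.3.** *Suppose that (C1)–(C4) hold, and let $\{x_n\}$ be generated by Algorithm 1. Then:*

(i) *$\{x_n\}$ converges strongly to a point $p\in\Gamma$. Moreover, $\{U_n\}$ is bounded, and $p=P_\Gamma u$ for each of its weak cluster points $u$.*

(ii) *$G(x_n)-\min G=o(n^{-2})$.*

(iii) *If $rL<1$ and $G(x)-\min G\ge c\|x-p\|^2$ for some $c>0$ and all $x\in H$, then $\|x_n-p\|=O(q^n)$ for some $q\in(0,1)$.*

*Proof.* Estimates are stated for sufficiently large $n$. The letter $M$ denotes constants independent of $n$, and $O(\cdot)$ applied to a vector refers to its norm.

**Step 1: Two auxiliary sequences.** Put
$$d_n=x_n-x_{n-1},\qquad v_n=x_n-x_{n-2},$$
$$\lambda_n=(-1)^n\sqrt n,\qquad m_n=\frac{2n+\lambda_n}{10},\qquad\mu_n=m_n+\frac35,$$
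and define
$$U_n=x_n+\lambda_nd_n,\qquad Y_n=x_n-\tfrac25d_n+m_nv_n,\qquad R_n=\sqrt n\|d_n\|+n\|v_n\|.$$
Let $\widehat U_n$ and $\widehat Y_n$ be obtained from $U_n$ and $Y_n$ by replacing $x_n$ with $w_{n-1}$, also inside $d_n$ and $v_n$. With $g_n=w_{n-1}-x_n$, we have
$$U_n=\widehat U_n-(1+\lambda_n)g_n,\qquad Y_n=\widehat Y_n-\mu_ng_n.\tag{3.1}$$
We claim that
$$\widehat U_{n+1}=U_{n-1}+O(n^{-3/2}R_n),\qquad\widehat Y_{n+1}=Y_n+\frac{U_n-Y_n}{2n}+O(n^{-3/2}R_n).\tag{3.2}$$

Write $\sigma=\sigma_n$. Since $d_{n-1}=v_n-d_n$, we have $w_n-x_{n-1}=\theta v_n+\zeta d_n$, where
$$\theta=\alpha_{n,2}=1+\sigma-4\sigma^2+O(n^{-2}),\qquad\zeta=1+\alpha_{n,1}-\alpha_{n,2}=\sigma^2+3\sigma^3+O(n^{-2}).$$
Also $\lambda_{n\pm1}=-\sigma^{-1}\mp\sigma/2+O(n^{-3/2})$. Therefore
$$\begin{aligned}\widehat U_{n+1}-U_{n-1}&=\big[(1+\lambda_{n+1})\theta-\lambda_{n-1}\big]v_n+\big[(1+\lambda_{n+1})\zeta-\lambda_{n+1}+\lambda_{n-1}\big]d_n\\&=O(n^{-1/2})\,v_n+O(n^{-1})\,d_n,\end{aligned}$$
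which is the first assertion. Next,
$$m_n=\tfrac15\sigma^{-2}+\tfrac1{10}\sigma^{-1},\qquad\mu_{n+1}=\tfrac15\sigma^{-2}-\tfrac1{10}\sigma^{-1}+\tfrac45+O(n^{-1/2}),$$
and hence
$$\begin{aligned}\widehat Y_{n+1}-Y_n&=(\mu_{n+1}\theta-m_n)v_n+\big(\mu_{n+1}\zeta-\tfrac15\big)d_n\\&=\big(-\tfrac1{10}+O(n^{-1/2})\big)v_n+\big(\tfrac\sigma2+O(n^{-1})\big)d_n.\end{aligned}$$
The vector $(U_n-Y_n)/(2n)=[(\lambda_n+\frac25)d_n-m_nv_n]/(2n)$ has the same expansion. This proves (3.2).

**Step 2: Energy inequalities.** In Steps 2 and 3, $p$ is an arbitrary point of $\Gamma$. Put $h=r(G-\min G)$ and $h_n=h(x_n)$, which is finite for $n\ge2$. By Lemma 2.2,
$$\ell_n(z):=\langle g_n,x_n-z\rangle+\tfrac12\|g_n\|^2\ge h_n-h(z),\qquad\forall\,z\in H.\tag{3.3}$$
In particular,
$$\delta_n:=\ell_n(p)\ge h_n\ge0,\qquad\kappa_n:=\ell_n(x_{n-1})-h_n+h_{n-1}\ge0.$$
If $Z=x_n+ad_n+bv_n$ and $s=1+a+b$, expanding the square gives
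$$\tfrac12\|Z+sg_n-p\|^2-\tfrac12\|Z-p\|^2=s\big[\ell_n(p)+a\,\ell_n(x_{n-1})+b\,\ell_n(x_{n-2})\big].$$
Apply this to $U_n$ and $Y_n$. With $\nu_n=n+\lambda_n$ and $\omega_n=\mu_nm_n>0$, we obtain
$$\tfrac12\|U_n-p\|^2=\tfrac12\|\widehat U_n-p\|^2-(1+\lambda_n)\delta_n-\nu_n(\kappa_n+h_n-h_{n-1}),\tag{3.4}$$
$$\tfrac12\|Y_n-p\|^2\le\tfrac12\|\widehat Y_n-p\|^2-\mu_n\delta_n+\tfrac25\mu_n(\kappa_n+h_n-h_{n-1})-\omega_n(h_n-h_{n-2}).\tag{3.5}$$

Define
$$\begin{aligned}\Psi_n&=\tfrac12\|U_n-p\|^2+\tfrac12\|U_{n-1}-p\|^2+\nu_{n+1}h_n,\\ B_n&=\big(\omega_{n+2}-\tfrac25\mu_{n+1}+\tfrac n{50}\big)h_n+\big(\omega_{n+1}+\tfrac n{100}\big)h_{n-1},\\ \Phi_n&=\tfrac12\|Y_n-p\|^2+B_n,\\ Q_n&=\|x_n-p\|+\|Y_n-p\|+\|U_n-p\|+\|U_{n-1}-p\|.\end{aligned}$$
Both coefficients in $B_n$ are asymptotic to $n^2/25$, so $B_n\ge0$. Since $\sqrt n\|d_n\|=\|U_n-x_n\|$ and $m_n\ge n/10$, we have $R_n\le MQ_n$.

Use (3.4) at the index $n+1$, together with (3.2). Since $|\nu_{n+2}-\nu_{n+1}|\le2\sqrt n+O(1)$ and $h_{n+1}\le\delta_{n+1}$, we get
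$$\Psi_{n+1}\le\Psi_n+4\sqrt n\,\delta_{n+1}-\frac n2\kappa_{n+1}+Mn^{-3/2}Q_n^2.\tag{3.6}$$

Similarly, adding $B_{n+1}$ to (3.5) at the index $n+1$ gives
$$\begin{aligned}\Phi_{n+1}\le{}&\tfrac12\|\widehat Y_{n+1}-p\|^2+B_n-\mu_{n+1}\delta_{n+1}+\tfrac25\mu_{n+1}\kappa_{n+1}-\tfrac{n-1}{100}h_n-\tfrac n{100}h_{n-1}\\&+\Big[\omega_{n+3}-\omega_{n+1}+\tfrac25(\mu_{n+1}-\mu_{n+2})+\tfrac{n+1}{50}\Big]h_{n+1}.\end{aligned}$$
Here
$$\omega_{n+3}-\omega_{n+1}=(m_{n+3}-m_{n+1})\big(m_{n+3}+m_{n+1}+\tfrac35\big)=\tfrac{4n}{25}+O(\sqrt n).$$
So the square bracket equals $\frac{9n}{50}+O(\sqrt n)$, whereas $\mu_{n+1}=\frac{10n}{50}+O(\sqrt n)$. Furthermore, $\frac{n-1}{100}(h_n+h_{n-1})\ge B_n/(5n)$, and (3.2) yields
$$\tfrac12\|\widehat Y_{n+1}-p\|^2=\Big(1-\frac1n\Big)\tfrac12\|Y_n-p\|^2+\frac{\langle U_n-p,Y_n-p\rangle}{2n}+O(n^{-3/2}Q_n^2).$$
Combining these facts with $h_{n+1}\le\delta_{n+1}$, we arrive at
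$$\Phi_{n+1}\le\Big(1-\frac1{5n}\Big)\Phi_n+\frac{\langle U_n-p,Y_n-p\rangle}{2n}-\frac n{60}\delta_{n+1}+\frac n{10}\kappa_{n+1}+Mn^{-3/2}Q_n^2.\tag{3.7}$$

**Step 3: Boundedness.** Fix a large $N$ and put
$$\Theta_n=\Psi_n+n^{-1/4}\Phi_n,\qquad\Theta_n^*=1+\max_{N\le k\le n}\Theta_k.$$
The definition of $Y_n$ gives
$$\mu_n\|x_n-p\|\le\|Y_n-p\|+\tfrac25\|x_{n-1}-p\|+m_n\|x_{n-2}-p\|.$$
Since $\mu_n=\frac15+\frac25+m_n$, it follows that
$$\|x_n-p\|\le\max\{5\|Y_n-p\|,\ \|x_{n-1}-p\|,\ \|x_{n-2}-p\|\}.$$
By induction, $Q_n^2\le Mn^{1/4}\Theta_n^*$. We also have
$$\tfrac12\langle U_n-p,Y_n-p\rangle\le\sqrt{\Psi_n\Phi_n}\le\tfrac1{10}\Phi_n+\tfrac52\Psi_n.\tag{3.8}$$
Add $n^{-1/4}$ times (3.7) to (3.6). For large $n$ we have $n^{3/4}/60\ge5\sqrt n$, and so
$$\Theta_{n+1}+\sqrt n\,\delta_{n+1}+\frac n4\kappa_{n+1}\le\Theta_n+Mn^{-5/4}\Theta_n^*.$$
Thus $\Theta_{n+1}^*\le(1+Mn^{-5/4})\Theta_n^*$, and $\{\Theta_n^*\}$ is bounded. Consequently $\{\Psi_n\}$ is bounded and
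$$\sum\sqrt n\,\delta_n<\infty,\qquad\sum n\kappa_n<\infty,\qquad\sum n^{-3/2}Q_n^2<\infty.\tag{3.9}$$

Now (3.7)–(3.9) and Lemma 2.3 show that $\{\Phi_n\}$ is bounded. Hence $\{Y_n\}$, $\{x_n\}$, $\{Q_n\}$ and $\{R_n\}$ are bounded. Using (3.1), (3.2) and the identity
$$U_n-U_{n-1}=(1+\lambda_n+\lambda_{n-1})d_n-\lambda_{n-1}v_n,$$
we conclude that
$$h_n=O(n^{-2}),\qquad\|v_n\|+\|g_n\|=O(n^{-1}),\qquad\|d_n\|+\|U_n-U_{n-1}\|=O(n^{-1/2}).\tag{3.10}$$
By weak lower semicontinuity of $G$, every weak cluster point of $\{x_n\}$ lies in $\Gamma$.

**Step 4: The motion of $U_n$.** Let $u$ be a weak cluster point of $\{U_n\}$. By (3.10), it is also a weak cluster point of the terms with odd index. From now on take $p=P_\Gamma u$, and put
$$\pi_n=\langle U_n-p,x_n-p\rangle.$$
This sequence is bounded, and $\pi_n-\pi_{n-1}=O(n^{-1/2})$ by (3.10).

For odd $k$, (3.1) and (3.2) give
$$U_k-U_{k-2}=(\sqrt k-1)g_k+O(k^{-3/2}).$$
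The coefficient of $g_k$ is nonnegative. Moreover, by (3.3),
$$\langle g_k,x_n-p\rangle=\ell_k(p)-\ell_k(x_n)\le\delta_k+h_n.$$
Let $j<n$ be odd. Summing over the odd $k$ with $j<k\le n$, we obtain
$$\langle U_n-U_j,x_n-p\rangle\le\tau_j+n^{3/2}h_n,\qquad\tau_j:=\sum_{k>j}\big(\sqrt k\,\delta_k+Mk^{-3/2}\big).\tag{3.11}$$
By (3.9) and (3.10), $\tau_j\to0$ and $n^{3/2}h_n\to0$.

Choose odd indices $n_i$ such that $\pi_{n_i}\to\limsup\pi_n$ and $x_{n_i}\rightharpoonup\bar x\in\Gamma$. Then (3.11) gives, for every large odd $j$,
$$\limsup_{n\to\infty}\pi_n\le\langle U_j-p,\bar x-p\rangle+\tau_j.$$
Let $j\to\infty$ along odd indices for which $U_j\rightharpoonup u$. Since $p=P_\Gamma u$, we get
$$\limsup_{n\to\infty}\pi_n\le\langle u-p,\bar x-p\rangle\le0.\tag{3.12}$$

**Step 5: Strong convergence.** By (3.10) and the definition of $Y_n$,
$$\frac{\langle U_n-p,Y_n-p\rangle}{2n}=\frac{\pi_n}{2n}+\frac1{10}\langle U_{n-2}-p,v_n\rangle+O(n^{-3/2}).$$
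We also have the identity
$$\langle U_{n-2}-p,v_n\rangle=\pi_n-\pi_{n-2}-\langle U_n-U_{n-2},x_n-p\rangle.$$
By (3.1) and (3.2), the last inner product equals
$$-(1+\lambda_n)\big(\delta_n-\tfrac12\|g_n\|^2\big)+O(n^{-3/2}),$$
which is absolutely summable by (3.9) and (3.10). Therefore (3.7) gives
$$\Phi_{n+1}\le\Big(1-\frac1{5n}\Big)\Phi_n+\frac{\pi_n}{2n}+\frac{\pi_n-\pi_{n-2}}{10}+\varepsilon_n,\qquad\sum|\varepsilon_n|<\infty.$$
Put $s_n=\Phi_n-(\pi_{n-1}+\pi_{n-2})/10$. Then
$$\begin{aligned}s_{n+1}&\le\Big(1-\frac1{5n}\Big)s_n+\frac{\pi_n}{2n}-\frac{\pi_{n-1}+\pi_{n-2}}{50n}+\varepsilon_n\\&=\Big(1-\frac1{5n}\Big)s_n+\frac1{5n}\cdot\frac{23}{10}\pi_n+\varepsilon_n+O(n^{-3/2}).\end{aligned}$$
Lemma 2.3 and (3.12) give $\limsup s_n\le0$. Using (3.12) once more, we obtain $\Phi_n\to0$. Thus $n^2h_n\to0$, which is (ii), and $Y_n\to p$. Finally,
$$(1+m_n)\|x_n-p\|\le m_n\|x_{n-2}-p\|+\|Y_n-p\|+\tfrac25\|d_n\|.$$
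Lemma 2.3, applied separately to the even and the odd indices, gives $x_n\to p$. This proves (i).

**Step 6: Linear convergence.** Assume the hypotheses of (iii), and put $E_n=h_n+\frac12\|d_n\|^2+\frac12\|d_{n-1}\|^2$. Apply Lemma 2.2 with $w=w_n$ and $z=x_n$. Since $\alpha_{n,1}\to0$ and $\alpha_{n,2}\to1$,
$$E_{n+1}\le(1+o(1))E_n-\tfrac{1-rL}{2}\|g_{n+1}\|^2.\tag{3.13}$$
By (3.3) and the growth condition,
$$rc\|x_n-p\|^2\le h_n\le\|g_n\|\|x_n-p\|+\tfrac12\|g_n\|^2.$$
Hence $h_n\le M\|g_n\|^2$ and $E_n\le M(h_n+h_{n-1}+h_{n-2})$. Three applications of (3.13) now give $(1+\epsilon)E_{n+3}\le(1+o(1))E_n$ for a fixed $\epsilon>0$. So $E_n$ tends to zero geometrically, and (iii) follows. □

We now apply the theorem to the common solution problem. When $A=\nabla a$ with $a$ convex, the resolvent of (1.1) used in [12] is $K_r=\operatorname{prox}_{r(a+\iota_C)}$.

**Corollary 3.4.** *Let $A=\nabla a$, where $a:H\to\mathbb R$ is convex and continuously differentiable. Let $T=\operatorname{prox}_b$, where $b$ is proper, convex and lower semicontinuous. Suppose that $F(T)\cap VI(C,A)\ne\emptyset$. Fix $r>0$ and $\rho\in(0,1]$, assume (C3), and let*
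$$x_{n+1}=K_r\big((1-\rho)w_n+\rho Tw_n\big),$$
*with $w_n$ as in Algorithm 1. Then $\{x_n\}$ converges strongly to a point of $F(T)\cap VI(C,A)$. Moreover, $\|x_n-Tx_n\|=o(1/n)$ and $a(x_n)-\min_Ca=o(1/n^2)$.*

*Proof.* Apply Theorem 3.3 with $\varphi=\rho\tilde b$, $\psi=r(a+\iota_C)$ and step $1$. These functions have the sets of minimizers $F(T)$ and $VI(C,A)$. Since the sets meet, $\Gamma$ is their intersection and $\min G=\min\varphi+\min\psi$. The rates follow from (ii) and the inequality $\frac12\|x-Tx\|^2\le\tilde b(x)-\min b$. □

In (C3), the parameter $\alpha_{n,1}$ is slightly negative for large odd $n$. The next result shows that negative values cannot be avoided. Both counterexamples below use slow turning through orthogonal directions, an idea that goes back to [13, 16].

**Proposition 3.5.** *Let $m\ge1$, and let $\alpha_{n,l}\ge0$ be prescribed for $n\ge1$ and $1\le l\le m$. There is a convex function $\varphi$ on $\ell_2$, with a $1$-Lipschitz gradient and a minimizer, such that the sequence*
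$$w_n=x_n+\sum_{l=1}^m\alpha_{n,l}(x_{n+1-l}-x_{n-l}),\qquad x_{n+1}=w_n-\nabla\varphi(w_n),$$
*with all initial points equal to $e_1$, does not converge strongly to a minimizer.*

*Proof.* For $k\ge1$ and $t\in[0,\pi/2]$, let $D(k,t)$ be the closed convex cone of nonnegative sequences $z\in\ell_2$ such that
$$z_1=\dots=z_{k-1}=0,\qquad z_k\sin t\le z_{k+1}\cos t.$$
These cones decrease as $t$ increases, and $D(k,\pi/2)=D(k+1,0)$. For $k=1,2,\dots$ in turn, let $t$ increase in steps of $\pi/2^{k+3}$. This gives cones $D_0\supset D_1\supset\cdots$.

Let $c_i$ be the cosine of the step from $D_i$ to $D_{i+1}$. Then $\prod c_i\ge1-\pi^2/32>2/3$. By rotating two coordinates, we find for each nonzero $y\in D_i$ a unit vector $q\in D_{i+1}$ with $\langle y,q\rangle\ge c_i\|y\|$.

We choose $\epsilon_j>0$ inductively, with $\sum\epsilon_j\le1$, and put
$$\varphi_i=\tfrac12\sum_{j=1}^i\epsilon_j\operatorname{dist}^2(\cdot,D_j).$$
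For $i=0$ the iterates are constant and equal to $y_0=e_1$. For $i\ge1$ we may assume that the iterates for $\varphi_i$ converge strongly to some $y_i\in D_i$, since otherwise $\varphi_i$ proves the assertion. Choose $N_i>i$ such that
$$\|x_{N_i}-y_i\|<2^{-i}/12.$$
By continuity, this inequality persists when further terms are added to $\varphi_i$, provided $\sum_{j>i}\epsilon_j$ is small enough. We impose this restriction on all later choices.

If $q\in D_{i+1}$, then $\langle P_{D_j}w-w,q\rangle\ge0$ for all $w$ and all $j\le i+1$. Since $\alpha_{n,l}\ge0$, induction shows that $\langle x_n,q\rangle$ is nondecreasing along the iterates for $\varphi_{i+1}$. Therefore
$$\|y_{i+1}\|\ge c_i\|y_i\|-2^{-i}/12,$$
and so $\|y_i\|\ge1/2$ for all $i$. The function $\varphi=\lim\varphi_i$ has the unique minimizer $0$, because $\bigcap D_i=\{0\}$. Its iterates satisfy $\liminf_i\|x_{N_i}\|\ge1/2$. □

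For the larger class of demigeneralized mappings, a single inertial term fails even when its coefficients have arbitrary signs and sizes.

**Theorem 3.6.** *Let $\alpha_n\in\mathbb R\setminus\{0\}$ and $\rho_n\in[0,1]$ be prescribed for $n\ge1$. There are a demiclosed $(-1,0)$-demigeneralized mapping $T$ on a separable Hilbert space and initial points such that*
$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\rho_n)w_n+\rho_nTw_n\tag{3.14}$$
*does not converge strongly to a point of $F(T)$.*

*Proof.* For a *control* $\{c_n\}\subset[0,1]$, consider the scalar recursion
$$z_n=y_n+\alpha_n(y_n-y_{n-1}),\qquad y_{n+1}=(1-\rho_nc_n)z_n.\tag{3.15}$$
Call a solution *free* if $c_n\equiv0$. We may assume that every free solution converges, and that every solution with $c_n\equiv\frac12$ tends to $0$. Otherwise $T=I$ or $T=\frac12I$ proves the theorem. Both recursions can be solved backwards because $\alpha_n\ne0$. Hence the same conclusions hold when $c_n$ is eventually $0$ or eventually $\frac12$, respectively.

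Fix a nonconstant free solution $\{t_n\}$ with limit $0$. Then $t_{n+1}\ne t_n$ for all $n$. For any solution of (3.15), define $u_n$ and $b_n$ by
$$y_{n-1}=u_n+b_nt_{n-1},\qquad y_n=u_n+b_nt_n.$$
Thus $u_n$ is the limit that results if the control is set to zero from step $n$ on. Direct substitution gives
$$z_n=u_n+b_nt_{n+1},\qquad u_{n+1}-u_n=-t_n(b_{n+1}-b_n)=\beta_nc_nz_n,\qquad\beta_n:=\frac{\rho_nt_n}{t_{n+1}-t_n}.\tag{3.16}$$

**Step 1: Moving the limit.** We claim that there is $\theta\in\{\frac{19}{20},\frac{21}{20}\}$ with the following property. Given a free solution with limit $1$ and an index $N$, some finitely supported control that vanishes before $N$ changes the limit to $\theta$.

The attainable limits form an interval containing $1$, because a control can be multiplied by any number in $[0,1]$. Suppose that $\theta=\frac{19}{20}$ does not have the property. Then, for some free solution and some $N$, all attainable limits exceed $\frac{19}{20}$. Apply the control $c_n=\frac12$ for $n\ge N$. The resulting solution satisfies
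$$y_n\to0,\qquad z_n\to0,\qquad u_n>\tfrac{19}{20}.\tag{3.17}$$
For large $n$, both $b_nt_{n-1}$ and $b_nt_n$ are therefore negative. So $t_n$ eventually has a constant sign, which we may take to be positive.

There are infinitely many $j$ with $t_j=\max_{n\ge j}t_n$. For a large such $j$, let $k>j$ be the first index with $t_k\le t_j/2$. For any solution of (3.15), put $V_n=\sum_{j\le i<n}|u_{i+1}-u_i|$. By (3.16), $|b_n-b_j|\le2V_n/t_j$ for $j\le n\le k$. Hence
$$|(u_n+b_nt_l)-(u_j+b_jt_l)|\le3V_n\qquad(j\le n\le k,\ l\ge j).\tag{3.18}$$
For the solution in (3.17),
$$u_j+b_jt_k=\Big(1-\frac{t_k}{t_j}\Big)u_j+\frac{t_k}{t_j}y_j\ge\frac{19}{40}-|y_j|.$$
Taking $n=l=k$ in (3.18), we get $V_k\ge1/10$ for large $j$. Since $z_n\to0$, (3.16) shows that $\sum_{j\le n<k}|\beta_n|\to\infty$ as $j\to\infty$ through these indices. We can therefore fix a sign such that, for infinitely many $j$, the set $J$ of indices $n\in[j,k)$ at which $\beta_n$ has this sign satisfies $\sum_J|\beta_n|\ge1$.

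Now take any free solution with limit $1$ and any $N$. Choose such a $j\ge N$ so large that the free solution stays within $1/20$ of $1$ from index $j$ on. Put $c_n=(10\sum_J|\beta_i|)^{-1}$ on $J$, and $c_n=0$ elsewhere. Induction using (3.16) and (3.18) gives
$$V_n\le\tfrac3{20},\qquad|z_n-1|\le\tfrac1{20}+3V_n\le\tfrac12\qquad(j\le n<k).$$
By (3.16), the limit moves by at least $1/20$ in the direction of the fixed sign. This proves the claim.

**Step 2: Turning the limit.** In $\ell_2$, start from $x_0=x_1=e_1$ and consider
$$x_{n+1}=w_n-\rho_nc_n\langle w_n,a_n\rangle a_n,$$
where $w_n$ is as in (3.14) and the $a_n$ are unit vectors. Suppose that finitely many steps have been chosen, and let $u$ be the limit that results if all later $c_n$ vanish. Given a unit vector $a$, apply Step 1, after rescaling, to the component along $a$. A further finite block of steps with $a_n=a$ then changes the limit to
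$$u'=u+(\theta-1)\langle u,a\rangle a.$$

Take $a=s\,u/\|u\|+\sqrt{1-s^2}\,e$, where $e\perp u$ is a unit vector. Then $\|u'\|^2=(1+(\theta^2-1)s^2)\|u\|^2$. The signed angle from $u$ to $u'$ is a smooth function of $s$ that vanishes at $s=0$ and has derivative $\theta-1\ne0$ there. Hence, for large $m$, we can use $m$ blocks to turn $u$ through exactly $\pi/2$ in a given plane, while multiplying its norm by $1+O(1/m)$.

At stage $k$, turn the limit from the direction $e_k$ to the direction $e_{k+1}$ within their plane, multiplying its norm by at least $1-2^{-k-1}$. After each stage the limit has norm at least $1/2$, and we insert enough steps with $c_n=0$ to reach $\|x_n\|\ge1/4$. After stage $k$, the $k$-th coordinate evolves freely with limit $0$. Thus
$$\limsup\|x_n\|\ge\tfrac14,\qquad w_n\to0\ \text{ coordinatewise}.\tag{3.19}$$

**Step 3: A single mapping.** We add a second component that makes the evaluation points distinct. In another copy of $\ell_2$, put $\xi_0=e_1$, $\xi_1=e_2$ and
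$$\zeta_n=\xi_n+\alpha_n(\xi_n-\xi_{n-1}),\qquad\zeta_n'=\tfrac12\zeta_n+\tfrac14\|\zeta_n\|e_{n+2},\qquad\xi_{n+1}=(1-\rho_n)\zeta_n+\rho_n\zeta_n'.$$
The points $\xi_i$ and $\zeta_i$ with $i\le n$ lie in $W_n=\operatorname{span}\{e_1,\dots,e_{n+1}\}$.

We show by induction that $\xi_{n-1}\ne\xi_n$, and that the line $\Lambda_n$ through these points contains neither $0$ nor any $\zeta_i$ with $i<n$ and $\rho_i>0$. This holds for $n=1$. If it holds for $n$, then $\zeta_n\in\Lambda_n\setminus\{\xi_n\}$, because $\alpha_n\ne0$. If $\rho_n=0$, then $\Lambda_{n+1}=\Lambda_n$. If $\rho_n>0$, then $\xi_{n+1}\notin W_n$, so $\Lambda_{n+1}\cap W_n=\{\xi_n\}$. In both cases the assertion holds for $n+1$.

The points $\zeta_n$ with $\rho_n>0$ are therefore distinct and nonzero. Define $T$ on $\ell_2\oplus\ell_2$ by
$$T(w_n,\zeta_n)=\big(w_n-c_n\langle w_n,a_n\rangle a_n,\ \zeta_n'\big)\quad\text{when }\rho_n>0,$$
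and by $Tz=0$ at all other points. Then $F(T)=\{0\}$. At a listed point $z=(w_n,\zeta_n)$,
$$\langle Tz,z-Tz\rangle=c_n(1-c_n)\langle w_n,a_n\rangle^2+\tfrac3{16}\|\zeta_n\|^2\ge0,$$
so $T$ is $(-1,0)$-demigeneralized.

Suppose that $z^i\rightharpoonup z$ and $z^i-Tz^i\to0$. If infinitely many $z^i$ are not listed points, then $z=0$. Otherwise $z^i=(w_{n_i},\zeta_{n_i})$ for large $i$, and $\|\zeta_{n_i}\|\le2\|z^i-Tz^i\|\to0$. This forces $n_i\to\infty$, and (3.19) again gives $z=0$. Hence $T$ is demiclosed.

The sequence $(x_n,\xi_n)$ is generated by (3.14) for this mapping. By (3.19), it does not converge to $0$. □

**Remark 3.7.** Theorem 3.6 has no analogue for two inertial terms. In (1.3), take
$$(\alpha_{n,1},\alpha_{n,2},\rho_n)=\begin{cases}(0,0,1),&n=2k,\\ \big(-\frac1{k+2},\frac k{k+2},0\big),&n=2k+1.\end{cases}$$
Induction gives $x_{2k+2}=(x_0+(k+1)x_{2k+1})/(k+2)$ for $k\ge0$, and $x_{2k+1}=Tx_{2k}$ for $k\ge1$. By Lemma 2.4, the whole sequence converges strongly to $P_{F(T)}x_0$ for every mapping of the class in Theorem 3.6.

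This is only a rewriting of Halpern's method, in the spirit of its known representation by momentum and correction terms [18, 23]. It preserves the anchor exactly because it stores inputs of $T$. Algorithm 1 stores only outputs, and by Theorem 3.3(iii) it avoids the slow convergence of (1.2).

## 4. Discussion and Conclusion

**Table 1.** Comparison of schemes with prescribed parameters in Hilbert spaces

| Scheme | Problem class | Strong convergence |
|---|---|---|
| No inertia | Proximal mappings, alternating projections | Can fail [14, 16] |
| Any number of nonnegative inertial terms | Gradient steps for convex functions | Can fail (Proposition 3.5) |
| One inertial term with nonzero coefficients | Demiclosed demigeneralized mappings | Can fail (Theorem 3.6) |
| Halpern iteration (1.2) | Firmly nonexpansive mappings with a fixed point | Holds, but is not linear unless the anchor is the limit |
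| Algorithm 1 | Proximal-gradient mappings under Assumption 3.1 | Holds, with values $o(1/n^2)$; linear under Theorem 3.3(iii) |

**Discussion.** Table 1 shows that the passage from weak to strong convergence described in [12] can be achieved by inertia alone for convex problems. The parameters that achieve it are quite different from those in [12]. The second tends to $1$, while the first tends to $0$ with alternating signs.

**Remark 4.1** (Applications).

(i) **Linear inverse problems.** Let $B$ be a bounded linear operator between Hilbert spaces, and let $\psi$ be a proper, convex and lower semicontinuous penalty. If $\frac12\|Bx-y\|^2+\psi(x)$ has a minimizer and $r\|B\|^2\le1$, then Algorithm 1 converges in norm to a minimizer. Each iteration costs one ordinary proximal-gradient step.

(ii) **Convex feasibility.** Let $C$ and $D$ be closed convex sets with $C\cap D\ne\emptyset$. Corollary 3.4 with $A=0$, $T=P_D$ and $\rho=1$ shows that $x_{n+1}=P_CP_Dw_n$ converges strongly to a point of $C\cap D$, with $\operatorname{dist}(x_n,D)=o(1/n)$. This applies in particular to the sets in Hundal's counterexample [16].

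## Concluding Remark

We have shown that an explicit double inertial extrapolation makes the proximal-gradient method converge strongly on every convex problem satisfying (C1), (C2) and (C4), at the accelerated rate and with no stored anchor.

The proof uses both the Hilbert structure and the objective function. We make no claim for Algorithm 1 with general Bregman distances or with monotone operators that are not gradients. The rates are asymptotic, and the constants have not been optimized. The mapping in Theorem 3.6 need not be continuous, and we do not know whether a single inertial term of varying sign can guarantee strong convergence for proximal-gradient mappings.

## References

[1] F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Analysis*, 9:3–11, 2001.

[2] H. Attouch, Z. Chbani, J. Peypouquet, and P. Redont. Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. *Mathematical Programming*, 168:123–175, 2018.

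[3] H. Attouch and S. C. László. Convex optimization via inertial algorithms with vanishing Tikhonov regularization: fast convergence to the minimum norm solution. *Mathematical Methods of Operations Research*, 99:307–347, 2024.

[4] H. Attouch and J. Peypouquet. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. *SIAM Journal on Optimization*, 26:1824–1834, 2016.

[5] H. H. Bauschke and P. L. Combettes. A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Mathematics of Operations Research*, 26:248–264, 2001.

[6] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. 2nd edition, Springer, 2017.

[7] H. H. Bauschke, E. Matoušková, and S. Reich. Projection and proximal point methods: convergence results and counterexamples. *Nonlinear Analysis*, 56:715–738, 2004.

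[8] H. H. Bauschke and T. T. Tung. Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491, 2026.

[9] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2:183–202, 2009.

[10] A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *Journal of Optimization Theory and Applications*, 166:968–982, 2015.

[11] P. L. Combettes and L. E. Glaudin. Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. *SIAM Journal on Optimization*, 27:2356–2380, 2017.

[12] G. I. Ezugorie. On a double inertial Mann-type method for Bregman-demigeneralized fixed point and variational inequality problems. *Applicable Nonlinear Analysis*, 3(3):195–209, 2026.

[13] A. Genel and J. Lindenstrauss. An example concerning fixed points. *Israel Journal of Mathematics*, 22:81–86, 1975.

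[14] O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization*, 29:403–419, 1991.

[15] B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73:957–961, 1967.

[16] H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Analysis*, 57:35–61, 2004.

[17] O. S. Iyiola and Y. Shehu. Convergence results of two-step inertial proximal point algorithm. *Applied Numerical Mathematics*, 182:57–75, 2022.

[18] D. Kim. Accelerated proximal point method for maximally monotone operators. *Mathematical Programming*, 190:57–87, 2021.

[19] W. R. Mann. Mean value methods in iteration. *Proceedings of the American Mathematical Society*, 4:506–510, 1953.

[20] Y. E. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27:372–376, 1983.

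[21] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

[22] S. Suantai, Y. J. Cho, and P. Cholamjiak. Halpern's iteration for Bregman strongly nonexpansive mappings in reflexive Banach spaces. *Computers & Mathematics with Applications*, 64:489–499, 2012.

[23] Q. Tran-Dinh. From Halpern's fixed-point iterations to Nesterov's accelerated interpretations for root-finding problems. *Computational Optimization and Applications*, 87:181–218, 2024.

[24] H. K. Xu. Iterative algorithms for nonlinear operators. *Journal of the London Mathematical Society*, 66:240–256, 2002.
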